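\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{mexample}{Motivational Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}

\title{The phase transition of probabilistic coherence\\ in random games and formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Probabilities assigned to the actions of a game, or to the variables of a formula, are coherent when some distribution over pure Nash equilibria, or over satisfying assignments, reproduces them exactly. A phase transition in this property has been observed in experiments. We prove such a transition for probabilistic constraints that are chosen independently of the instance and whose maximum entropy solution stays away from $0$ and $1$. In random $n$-player graphical games with finitely many utility values and neighborhood sizes between $C\ln\ln n$ and $n^{1/4}$, coherence has a sharp threshold in the entropy of the constraints. In random $k$-CNF formulas the same law holds with an error that vanishes as $k$ grows. For the constraints giving probability $1/2$ to every variable, we locate the transition at clause density $2^k\ln2-\frac{k+1}{2}\ln 2-\frac12+o_k(1)$. This is $\frac k2\ln2-o_k(1)$ below the satisfiability threshold.
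\end{abstract}

\section{Introduction}

An observer who knows that a game will end in a pure Nash equilibrium, but not in which one, may assign probabilities to the players' actions. These are coherent if they come from a distribution over the equilibria. Otherwise there is a system of bets against which the observer surely loses \citep{deFinetti}.

\citet{PFF} showed that deciding coherence is NP-complete for graphical games, and reduced the problem to probabilistic satisfiability (PSAT). Their case for its practical relevance rests on a phase transition, which had been seen in experiments with random PSAT instances \citep{FDB}. They offer no proof of such a transition, either for formulas or for games.

The theory of random satisfiability does not supply one. It says when the set of solutions is nonempty, whereas coherence asks whether a given point lies in the convex hull of that set. This requires a suitable solution in \emph{every} direction, and a single forced variable can destroy it.

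\begin{mexample}
Each of $n$ shops decides whether to run a promotion. Its result, a gain or a loss, depends on its own choice and on those of about $\ln n$ random competitors, through a table filled in by fair coins. Without looking at the tables, an analyst announces that each shop will run a promotion with probability $p$. The game has $(3/2)^n$ pure equilibria on average. Our results show that, with high probability, the announcement $p=0.09$ is coherent and the announcement $p=0.08$ leads to sure loss. The transition occurs where the entropy of a $p$-coin equals $\ln(4/3)$.
\end{mexample}

We prove two results about probabilistic constraints fixed independently of the random instance.
\begin{description}
\item[The Entropy Law (Theorem \ref{thm:entropy})] Suppose that a given profile is a solution with probability $e^{-\lambda n}$. Let $h$ be the largest entropy per player allowed by the constraints, and suppose that it is attained at probabilities bounded away from $0$. With high probability, the constraints are coherent if $h\ge\lambda+\eps$ and incoherent if $h\le\lambda-\eps$. This holds in random games with neighborhood sizes between $C\ln\ln n$ and $n^{1/4}$, and in random $k$-CNF formulas for every sufficiently large fixed $k$.
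\item[The Fair Threshold (Theorem \ref{thm:fair})] In a random $k$-CNF formula with $k$ large and fixed, assigning probability $1/2$ to every variable ceases to be coherent at clause density $\alpha_k+o_k(1)$, where
\[\alpha_k=2^k\ln2-\frac{k+1}{2}\ln2-\frac12 .\]
\end{description}
The second result shows that PSAT has a transition of its own, whose distance from that of SAT grows with $k$.

In both cases the difficult direction is coherence. We construct a distribution over solutions whose vector of marginals is within Euclidean distance $o(1)$ of the target, although the dimension tends to infinity. We then remove the remaining error by convexity.

Section \ref{sec:prelim} fixes the terminology and Section \ref{sec:model} defines the random models. In Section \ref{sec:locating} we develop the method and prove the entropy law. Section \ref{sec:fair} determines the fair threshold, and Section \ref{sec:related} discusses earlier work.

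\section{Preliminaries}\label{sec:prelim}

A \emph{system} has variables $1,\dots,n$ with values in $[s]=\{1,\dots,s\}$, where $s\ge2$, and \emph{conditions} $a=1,\dots,m$. Condition $a$ has a \emph{scope} $V_a$, which is a tuple of $k$ distinct variables, and an \emph{allowed set} $A_a\subseteq[s]^k$. A \emph{solution} is an $x\in[s]^n$ whose restriction to each $V_a$ lies in $A_a$. We write $\Gamma$ for the list of scopes, which we also regard as a bipartite graph between variables and conditions.

A $k$-CNF formula is a system with $s=2$. A graphical game in which each player has $s$ actions and $k-1$ neighbors is a system with $m=n$. Here $V_i$ lists player $i$ and then its neighbors, and $A_i$ says that $i$ plays a best response. The solutions are the pure Nash equilibria.

A \emph{forecast} $p=(p_1,\dots,p_n)$ is a list of distributions on $[s]$. It is \emph{$\delta$-interior} if $p_i(b)\ge\delta$ for all $i,b$. Its product measure is $\mu_p$ and its entropy is $h(p)=-\frac1n\sum_{i,b}p_i(b)\ln p_i(b)$.

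A set $\Pi$ of \emph{probabilistic constraints} consists of statements $P(x_i=b)\bowtie c$, with ${\bowtie}\in\{\le,\ge,=\}$. We assume that some forecast satisfies $\Pi$. Let $p^\Pi$ be the unique such forecast of maximum entropy. We put $h(\Pi)=h(p^\Pi)$, and call $\Pi$ $\delta$-interior if $p^\Pi$ is.

\begin{definition}[Coherence]
A forecast is \emph{coherent} with a system if it is the list of marginals of a distribution over solutions. A set $\Pi$ is coherent if some coherent forecast satisfies it.
\end{definition}

For games this is \textsc{PCE-Coherence} over pure equilibria \citep{PFF}. For a formula $\Phi$ it is satisfiability of the PSAT instance $\Pi\cup\{P(\Phi)=1\}$.

\section{Formalizing the phase transition}\label{sec:model}

\begin{definition}[Random instances]
A \emph{random formula} has $m$ independent clauses, each with a uniformly random scope and uniformly random signs; $k$ is fixed as $n\to\infty$. In a \emph{random game}, each player independently receives $k-1$ uniformly random neighbors. All entries of the utility tables are independent samples from a fixed nonconstant distribution with finite support. For games we let $k=k(n)\to\infty$, with $k\le n^{1/4}$.
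\end{definition}

Forecasts and constraints may depend on $n$, but not on the instance. We write \emph{w.h.p.} for ``with probability $1-o(1)$ as $n\to\infty$''.

In both models the scopes are independent, and the scope of a uniformly chosen condition is, as a set, uniformly distributed. The allowed sets are independent of $\Gamma$ and are independent copies of one random set $A$. The number $\theta=\Pr[t\in A]$ does not depend on $t\in[s]^k$ and lies in $[1/s,1)$. For formulas, $\theta=1-2^{-k}$. Put
\[\lambda=\frac mn\ln\frac1\theta,\qquad v=\frac{1-\theta}{\theta},\qquad \chi=\frac{\one_A}{\theta}-1 .\]
A fixed $x$ is a solution with probability $e^{-\lambda n}$. If $\lambda\le\ln s$, then $mv\le ns\ln s$. We have $\E\chi(t)=0$ and $\E\chi(t)^2=v$. Moreover, for real numbers $c_t$,
\begin{equation}\label{eq:chi}
\E\Big(\sum_tc_t\chi(t)\Big)^2\le sv\sum_tc_t^2,\qquad |\E\chi(t)\chi(t')|\le 2^{1-k}v\ \text{ if $t,t'$ differ in at least two places.}
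\end{equation}
Indeed, for formulas all off-diagonal covariances equal $-v^2$. For games, $\chi$ splits into independent blocks of $s$ entries, one block for each profile of the neighbors.

Constants may depend on $s,\delta,\eps$. Those in $O_k(\cdot)$, $e^{-\Omega(n)}$ and $n^{-\Omega(1)}$ may also depend on $k$ when $k$ is fixed; all other implied constants are independent of $k$. The letter $\eta$ denotes a quantity bounded by $Ce^{-ck}$, with $C,c>0$ independent of $k$ and $n$, and may change from line to line. We always take first $k$ and then $n$ sufficiently large.

\section{Locating the transition}\label{sec:locating}

This section proves the entropy law in three steps.
\begin{itemize}
\item Constraints of low entropy lose against an explicit system of bets.
\item Suitably balanced weights on solutions have very accurate marginals.
\item Forecasts of high entropy admit such weights, and convexity makes them exactly coherent.
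\end{itemize}

\subsection{Sure loss at low entropy}

\begin{proposition}\label{prop:loss}
If $\Pi$ is $\delta$-interior and $h(\Pi)\le\lambda-\eps$, then $\Pi$ is coherent with probability at most $e^{-\eps n}$.
\end{proposition}

\begin{proof}
Let $p=p^\Pi$. If $p'$ satisfies $\Pi$, the derivative of $h$ at $p$ in the direction $p'-p$ is nonpositive. That is, $\sum_{i,b}p'_i(b)\ln p_i(b)\ge-nh(p)$. If $p'$ is coherent, it follows that some solution $x$ has $\mu_p(x)\ge e^{-nh(p)}$. There are at most $e^{nh(p)}$ such points, and each is a solution with probability $e^{-\lambda n}$.
\end{proof}

\subsection{Balanced weights}

From now on, in all proofs of coherence, $\lambda\le\ln s$. Fix a $\delta$-interior forecast $q$ and write $\mu=\mu_q$. Fix a constant $\eps_0>0$ such that Hamming balls of radius $\eps_0n$ have at most $e^{\delta n/2}$ points. A pair $(x,y)$ is \emph{close} if its distance is at most $\eps_0n$, and \emph{distant} otherwise. Since $\mu(y)\le(1-\delta)^n$, the close pairs have $\mu\otimes\mu$-measure at most $e^{-\delta n/2}$.

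For formulas we must treat short cycles separately. Let $L=\lfloor c\ln n\rfloor$, where $c=c(k)>0$ is small. The expected number of cycles of $\Gamma$ through at most $L$ clauses is $e^{O_k(L)}$. Two such cycles that intersect contain a path on $O(L)$ vertices with two extra edges, and the expected number of these is $e^{O_k(L)}/n$. Hence w.h.p.\ there are at most $\sqrt n$ such cycles and they are vertex-disjoint. In that case we choose one edge on each of them, call its clause \emph{special}, and say that its variable is \emph{dropped} from that clause. Otherwise, and always in games, no condition is special.

Given $\Gamma$, the sets $A_a$ are independent. Let $F=\sum_jF_j$ be the orthogonal (Hoeffding) decomposition of a function of these sets, where $F_j$ collects the terms involving exactly $j$ of them. For $z\in\mathbb C$ put $T_zF=\sum_jz^jF_j$. If $F^{(a)}$ and $G^{(a)}$ depend only on $A_a$, then, given $\Gamma$,
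\begin{equation}\label{eq:product}
\E\Big[\prod_aF^{(a)}\cdot T_z\prod_aG^{(a)}\Big]=\prod_a\Big(z\,\E[F^{(a)}G^{(a)}]+(1-z)\,\E F^{(a)}\,\E G^{(a)}\Big).
\end{equation}

\begin{definition}[Balanced weight]
A family $W(x)\ge0$, $x\in[s]^n$, of functions of the instance is \emph{balanced} if there is a constant $B\ge1$, independent of $k$ and $n$, such that w.h.p.\ $\Gamma$ has the following properties. The mean $\E[W(x)\mid\Gamma]$ does not depend on $x$, and conditioning on $j$ allowed sets multiplies it by at most $n^j$. For each $|z|\le2$,
\begin{equation}\label{eq:rep}
\mu(x)\mu(y)\,\E[W(x)\,T_zW(y)\mid\Gamma]=\sum_{\tau}\prod_i\nu_i(\omega_i)\prod_a\big(1+K_a(\omega)\big),\qquad\omega_i=(x_i,y_i,\tau_i).
\end{equation}
Here each $\tau_i$ ranges over a finite set, and $\nu_i$ and $K_a$ are complex functions. The function $K_a$ depends only on the $\omega_i$ with $i\in V_a$ not dropped from $a$. Finally:
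\begin{enumerate}[(B1)]
\item $\sum_{\omega_i}\nu_i(\omega_i)=1$ and $\sum_{\tau_i}|\nu_i(\omega_i)|\le u_iq_i(x_i)q_i(y_i)$, where $u_i\le B$ and $\prod_iu_i\le e^{\eta n}$.
\item For $I\subseteq V_a$, let $K_a^I$ be obtained by summing $K_a$ against $\nu_i$ for all $i\in V_a\setminus I$. Then $|K_a^I|\le\eta vB^{|I|}$, and $K_a^I=0$ if $|I|\le1$.
\item If $a$ is special, $|K_a|\le B$. Otherwise $|K_a|\le\overline K_a$, where
\[\overline K_a=v\big(\eta+Bk\,\one[x,y\text{ differ on at most two variables of }V_a]\big).\]
\end{enumerate}
A \emph{test} at variable $i$ is a real family $U(x)$ with $|U|\le BW$ such that $\mu(x)\mu(y)\E[U(x)U(y)\mid\Gamma]$ equals the right side of \eqref{eq:rep} at $z=1$ with an extra factor $Q(\omega_i)$, where $|Q|\le B$ and $\sum_{\omega_i}\nu_i(\omega_i)Q(\omega_i)=0$.
\end{definition}

Let $W$ be balanced and let $U_i$ be a test at $i$, for each $i$. Write $D(z)$ for the sum of \eqref{eq:rep} over distant pairs, and $D_i$ for the corresponding sum for $U_i$.

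\begin{lemma}\label{lem:loops}
There is $\vartheta=o(1)$, with $\vartheta=n^{-\Omega(1)}$ for formulas, such that w.h.p.
\[\max_{|z|\le2}|D(z)-1|\le\vartheta\qquad\text{and}\qquad\sum_i|D_i|\le\vartheta .\]
\end{lemma}

\begin{proof}
Put $B_1=2B^2$ and $\gamma=1/(4B_1^2k^3)$, so that $\gamma n=\Omega(n^{1/4})$. Write $\prod_a(1+K_a)=\sum_rP_r$, where $P_r$ is the $r$th elementary symmetric polynomial of the $K_a$. The sum over distant pairs equals
\[(\text{all pairs},\ r\le\gamma n)-(\text{close pairs},\ r\le\gamma n)+(\text{distant pairs},\ r>\gamma n).\]
All the bounds below are uniform in $z$. A test changes the bounds on the last two parts by a factor of at most $B$.

For the last part, use $\sum_{r>\gamma n}|P_r|\le e^{-\gamma n}\prod_a(1+e|K_a|)$. For a fixed distant pair, independence of the scopes gives
\[\E\prod_a(1+e\overline K_a)\le\exp\big(emv(\eta+Bk^3(1-\eps_0)^{k-2})\big)\le e^{\eta n}.\]
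By Markov's inequality, w.h.p.\ $\sum_{\rm distant}\mu(x)\mu(y)\prod_a(1+e\overline K_a)\le e^{\gamma n/2}$. Special clauses, if any, contribute a factor $e^{O(\sqrt n)}$. By (B1), this part is at most $e^{-\gamma n/4}$ in absolute value.

For the middle part, (B3) gives $\sum_a|K_a|=O(kn)$. Therefore
\[\sum_{r\le\gamma n}|P_r|\le(k/\gamma)^{\gamma n}\prod_a\Big(1+\frac\gamma k|K_a|\Big)=e^{O(\gamma\ln k)n}.\]
By (B1) and the bound on the measure of close pairs, this part is at most $e^{-\delta n/4}$.

In the first part, $r=0$ contributes $1$ to $D(z)$ and $0$ to $D_i$. For $r\ge1$ expand
\[K_a=\sum_{J\subseteq V_a}K_{a,J},\qquad K_{a,J}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}K_a^I .\]
The function $K_{a,J}$ depends only on the variables of $J$ and sums to zero against $\nu_j$ for each $j\in J$. It vanishes if $|J|\le1$ or if $J$ contains a variable dropped from $a$. Also $|K_{a,J}|\le\eta v(2B)^{|J|}$.

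A term of the expansion consists of $r$ conditions and subsets $J_1,\dots,J_r$ of their scopes, each of size at least $2$. Its sum over $\omega$ vanishes if an untested variable lies in exactly one $J_l$. In $D_i$ it also vanishes if $i$ lies in no $J_l$. Call the term a \emph{loop} if at most one variable lies in exactly one $J_l$. Only loops contribute. Each contributes to at most $kr+1$ of the sums $D(z),D_1,\dots,D_n$, and to each at most $B$ times its \emph{mass} $\prod_l(\eta vB_1^{|J_l|})$.

A given set of $j$ variables lies in at most $m(k/n)^j$ scopes on average. A sequence of $\ell$ variables in which at most one value occurs exactly once has at least $\lfloor\ell/2\rfloor$ entries that repeat an earlier entry. A uniformly random sequence therefore has this property with probability at most $2^\ell(\ell/n)^{\lfloor\ell/2\rfloor}$. Writing $\ell=j_1+\dots+j_r\in[2r,kr]$, the expected total mass of the loops with $r\le\gamma n$ conditions is at most
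\[\frac{(\eta vm)^r}{r!}\sum_{2\le j_1,\dots,j_r\le k}\frac{(2B_1k)^{\ell}}{j_1!\cdots j_r!}\Big(\frac{kr}{n}\Big)^{\lfloor\ell/2\rfloor}
\le\frac{(\eta vm)^r}{r!}\,2B_1k\Big(\frac r{\gamma n}\Big)^r\le2B_1k\Big(\frac{e\eta vm}{\gamma n}\Big)^r .\]
Since $vm=O(n)$, this is at most $\eta^r$ for a new $\eta$, even after multiplication by $B(kr+1)$.

For games, $\sum_{r\ge1}\eta^r=o(1)$ because $k\to\infty$. For formulas, the incidence graph of a loop has at most one leaf, so it contains a cycle. A contributing loop avoids the dropped edges, so w.h.p.\ it has $r>L$; and $\sum_{r>L}\eta^r=n^{-\Omega(1)}$. Markov's inequality finishes the proof.
\end{proof}

Close pairs can dominate the second moment, so we will discard some assignments. The next result shows that an arbitrary truncation of small mass preserves the cancellations of Lemma \ref{lem:loops}.

\begin{proposition}\label{prop:main}
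Let $W$ be balanced, with tests $U_1,\dots,U_n$. Let $\X\subseteq[s]^n$ depend on the instance and satisfy
\begin{equation}\label{eq:trunc}
\E\sum_{x\notin\X}\mu(x)W(x)=e^{-\Omega(n)},\qquad\E\sum_{x,y\in\X\ \rm close}\mu(x)\mu(y)W(x)W(y)=e^{-\Omega(n)}.
\end{equation}
Then w.h.p.\ $\sum_{x\in\X}\mu(x)W(x)=1+o(1)$ and $\sum_i\big(\sum_{x\in\X}\mu(x)U_i(x)\big)^2=o(1)$. For formulas, the last bound is $n^{-\Omega(1)}$.
\end{proposition}

\begin{proof}
W.h.p.\ $\Gamma$ satisfies Lemma \ref{lem:loops} and, by Markov's inequality, the conditional version of \eqref{eq:trunc}. We fix such a $\Gamma$ and condition on it. Taking $z=0$ shows that $\E W(x)=1+o(1)$. Hence $|W(x)_j|\le2(2mn)^j$.

Write $D(z)=\sum_ja_jz^j$, where $a_j=\sum_{\rm distant}\mu(x)\mu(y)\E[W(x)_jW(y)_j]$. Cauchy's estimate on $|z|=2$ gives $|a_j|\le2^{1-j}$. Put
\[Z=\sum_x\mu(x)W(x),\qquad\widetilde Z=\sum_{x\in\X}\mu(x)W(x),\qquad Y=\sum_{j\le\ln^2n}Z_j .\]
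For $j\le\ln^2n$ we have $|W(x)_j|\le e^{o(n)}$, so close pairs contribute $e^{-\Omega(n)}$ to $\E Z_j^2$. Thus $\E Y^2=D(1)\pm n^{-\omega(1)}$. Since $|Y|\le e^{o(n)}$ and $\E ZY=\E Y^2$, we also have $\E\widetilde ZY=\E Y^2\pm e^{-\Omega(n)}$.

Let $\Lambda\ge0$ be the expected sum of $\mu(x)\mu(y)W(x)W(y)$ over the distant pairs not contained in $\X$. Then $\E\widetilde Z^2=D(1)-\Lambda+e^{-\Omega(n)}$, and so
\[0\le\E(\widetilde Z-Y)^2\le-\Lambda+n^{-\omega(1)}.\]
Thus $\Lambda\le n^{-\omega(1)}$. Consequently
\[\E\Big(\sum_{x\in\X}\mu(x)U_i(x)\Big)^2\le|D_i|+B^2\Lambda+e^{-\Omega(n)}\le|D_i|+n^{-\omega(1)} .\]
Also $\E\widetilde Z=1+o(1)$ and $\E\widetilde Z^2=1+o(1)$. The claims follow from the inequalities of Chebyshev and Markov.
\end{proof}

\subsection{The entropy law}

We first reweight one condition so that it disturbs no marginal.

\begin{lemma}\label{lem:local}
Let $\mu$ be a $\delta$-interior product measure on $[s]^k$. For games, assume $k\ge(4/\delta)\ln\ln n$. There are functions $\psi_A:[s]^k\to[0,2s]$ such that:
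\begin{enumerate}[(i)]
\item the $\mu$-average of $\psi_A$, given any one coordinate, is $1$;
\item $\E\psi_A(t)=1$ for every $t$, and $\E\|\psi_A-1-\chi\|_\infty^2\le\eta v$;
\item $\psi_A$ vanishes off $A$ and is at least $1/2$ on $A$. This holds always for formulas, and with probability at least $1-n^{-2}$ for games.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in $L^2(\mu)$. By \eqref{eq:chi}, every fixed $f$ satisfies
\begin{equation}\label{eq:sigma}
\E\langle\chi,f\rangle^2\le\sigma^2\|f\|^2,\qquad\sigma^2=sv(1-\delta)^k .
\end{equation}
Let $\mathcal L$ be the space of sums of functions of one coordinate, with orthogonal projection $\mathsf P$ and orthonormal basis $(e_j)$. Put $R=\sqrt{k/\delta}$. If $\mu_l$ are the marginals of $\mu$, then $\sum_je_j(t)^2=1+\sum_l(1/\mu_l(t_l)-1)\le R^2$. So $\dim\mathcal L\le R^2$, and $\|\ell\|_\infty\le R\|\ell\|$ on $\mathcal L$.

Define $M:\mathcal L\to\mathcal L$ by $M\ell=\mathsf P(\chi\ell)$. Call $A$ \emph{regular} if the Hilbert--Schmidt norm of $M$ is at most $1/(16R)$. By \eqref{eq:sigma} the expected square of this norm is at most $\sigma^2R^4$. So $A$ is irregular with probability at most $256\sigma^2R^6$.

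For irregular $A$ put $S_Af=f$. For regular $A$ put
\[S_Af=(1+\chi)(f+\ell_f),\qquad\ell_f=-(\mathrm{Id}+M)^{-1}\mathsf P(\chi f).\]
In both cases $S_A$ is linear and $\mathsf PS_A=\mathsf P$. We have $1+\chi\le s$ and $\|\ell_f\|_\infty\le2R\|\mathsf P(\chi f)\|$. If $\|f\|_\infty\le1$, then \eqref{eq:sigma} gives $\E\|\mathsf P(\chi f)\|^2\le\sigma^2R^2$, and hence
\[\E\|S_Af-(1+\chi)f\|_\infty^2\le4s^2\sigma^2R^4+256s^2\sigma^2R^6=:\beta^2\le\eta v .\]
Since $\E\chi=0$, the operator $\overline S=\E S_A$ is within $\beta$ of the identity in the operator norm of $\|\cdot\|_\infty$. So $f^*=\overline S^{-1}1$ exists and $\|f^*-1\|_\infty\le2\beta$.

Set $\psi_A=S_Af^*$. Then (ii) holds. Also $\mathsf P\psi_A=\mathsf Pf^*=\mathsf P\overline Sf^*=1$, which is (i). For regular $A$ we have $\|\ell_{f^*}\|_\infty\le2R(\|M1\|+2s\beta)\le1/4$, so $f^*+\ell_{f^*}\in[1/2,2]$. This gives the range of $\psi_A$, and gives (iii) whenever $A$ is regular.

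Regularity follows if every entry $\langle\chi,e_ie_j\rangle$ is at most $1/(16R^3)$ in absolute value. For formulas, each is at most $R^2(v+(1-\delta)^k)$. For games, each is a sum of independent centered terms, one for each profile of the neighbors, bounded by $sR^2$ times the measure of that profile. By Hoeffding's inequality an entry is too large with probability at most
\[2\exp\big(-(1-\delta)^{1-k}/(512s^2R^{10})\big)\le2\exp(-e^{\delta k/2})\le2n^{-\ln n}.\]
A union bound over at most $R^4$ entries completes the proof.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $q$ be $\delta$-interior with $h(q)\ge\lambda+\eps$. For games, assume $k\ge(4/\delta)\ln\ln n$. Then w.h.p.\ some coherent forecast is within Euclidean distance $o(1)$ of $q$.
\end{lemma}

\begin{proof}
Let $W^\circ(x)=\prod_a\psi_a(x)$, where $\psi_a$ comes from Lemma \ref{lem:local} applied to $\mu_q$ on $V_a$. Define $W$ in the same way after deleting the dropped literal from each special clause; for such a clause we use the lemma with $k-1$, which at most triples $v$. By (iii), $W\le8^{\sqrt n}W^\circ$, and w.h.p.\ $W$ is supported on solutions.

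We check that $W$ is balanced. Write its factors as $1+g_a$. Its mean is $1$, and conditioning on $j$ allowed sets multiplies this by at most $(2s)^j$. By \eqref{eq:product}, \eqref{eq:rep} holds with no $\tau$, with $\nu_i=q_i\otimes q_i$ and with $K_a=z\,\E[g_a(x)g_a(y)\mid\Gamma]$. Then (B1) is trivial. By (ii) and Cauchy--Schwarz, for a nonspecial condition $\E[g_a(x)g_a(y)\mid\Gamma]$ is within $\eta v$ of the corresponding covariance of $\chi$. So \eqref{eq:chi} gives (B3).

For (B2), note that $K_a^I=z\,\E[g_a^I(x)g_a^I(y)\mid\Gamma]$, where $g_a^I$ is the $\mu$-average of $g_a$ given the coordinates in $I$. This vanishes for $|I|\le1$ by (i). In general, \eqref{eq:sigma} and (ii) give $\E[g_a^I(x)^2\mid\Gamma]\le\eta v\delta^{-|I|}$.

Choose $\eps_0$ so that balls of radius $\eps_0n$ also have at most $e^{\eps n/4}$ points, and let
\[\X=\{x:\mu(x)W^\circ(x)\le e^{-\eps n/2}\}.\]
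It suffices to prove \eqref{eq:trunc} for $W^\circ$. The second expectation is at most $e^{-\eps n/4}$. If $x\notin\X$, then $\mu(x)>e^{-(h(q)-\eps/4)n}$ or $W^\circ(x)>e^{(\lambda+\eps/4)n}$. The first case contributes $e^{-\Omega(n)}$, by Hoeffding's inequality and $\E W^\circ(x)=1$. So does the second, because $\E W^\circ(x)^2\le(1+v+\eta v)^m\le e^{(\lambda+\eta)n}$.

For each $b$, apply Proposition \ref{prop:main} to the tests $U_i(x)=(\one[x_i=b]-q_i(b))W(x)$. The distribution proportional to $\mu W$ on $\X$ has the required marginals.
\end{proof}

\begin{theorem}[Entropy law]\label{thm:entropy}
Fix $s\ge2$ and $\delta,\eps>0$. Consider a random game with $(8/\delta)\ln\ln n\le k\le n^{1/4}$, or a random formula with fixed $k\ge k_0(\delta,\eps)$. Let $\Pi$ be $\delta$-interior and independent of the instance. Then w.h.p.\ $\Pi$ is coherent if $h(\Pi)\ge\lambda+\eps$, and incoherent if $h(\Pi)\le\lambda-\eps$.
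\end{theorem}

\begin{proof}
The second claim is Proposition \ref{prop:loss}. For the first, we show that $p=p^\Pi$ is coherent. Identify a forecast with its coordinates $p_i(b)$, $b\ge2$. Choose a constant $c>0$ such that, for every sign vector $\sigma\in\{\pm1\}^{n(s-1)}$, the forecast $p+c\sigma$ is $\delta/2$-interior and has entropy at least $\lambda+\eps/2$.

Call $\sigma$ \emph{bad} if no coherent forecast is within distance $c/2$ of $p+c\sigma$. Lemma \ref{lem:approx} applies to every sequence of such forecasts, so $\max_\sigma\Pr[\sigma\text{ is bad}]=o(1)$.

Suppose that $p$ is incoherent. Then some unit vector $w$ satisfies $\langle w,p'-p\rangle<0$ for all coherent $p'$, and every $\sigma$ with $\langle w,\sigma\rangle\ge1/2$ is bad. For uniform $\sigma$, the variable $\langle w,\sigma\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, at least a fraction $3/32$ of all $\sigma$ are bad. The expected fraction of bad $\sigma$ is $o(1)$, so this happens with probability $o(1)$.
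\end{proof}

For formulas, the transition is thus at density $m/n=(1+o_k(1))\,2^kh(\Pi)$.

\begin{remark}
The order $\ln\ln n$ is necessary for games. Players independently have a strictly dominant action with probability at least $c^{s^k}$, for a constant $c>0$. If $k$ is a small multiple of $\ln\ln n$, then w.h.p.\ some player has one, and no interior forecast is coherent.
\end{remark}

\section{Coherence of the fair forecast}\label{sec:fair}

We now consider random formulas and the \emph{fair forecast}, which gives each variable probability $1/2$. We encode true and false by $1$ and $-1$. Coherence then means that the origin lies in the convex hull of the solutions. The entropy law does not distinguish this from satisfiability, so we must work at the finer scale $N=2^{-k}n$.

Put $\kappa=2^{-k}+(k+1)2^{-2k-1}$. If $m/n\to\alpha_k+\beta$ with $|\beta|\le2$, then
\begin{equation}\label{eq:budget}
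n\ln2-m\kappa=\big(\tfrac12-\beta+o_k(1)\big)N .
\end{equation}

Under an assignment $x$, each clause has a \emph{pattern} $t\in\{\pm1\}^k$ of truth values of its literals. A true occurrence is \emph{red} if it is the only true one in its clause, and \emph{blue} otherwise. Let $c_i$, $b_i$ and $b_i'$ count the red, blue and false occurrences of variable $i$.

For fixed $x$ the patterns are independent and uniform, and independent of $\Gamma$. When bounding the expectation of a nonnegative quantity, we may place the $km$ occurrences on variables independently and uniformly. Our model is this one conditioned on no clause repeating a variable, so the cost is a factor $O_k(1)$.

\subsection{Sure loss above the threshold}

\begin{proposition}\label{prop:upper}
Let $0<\eps<1$, let $k\ge k_0(\eps)$ and let $m/n\to\alpha_k+\eps$. Then w.h.p.\ every solution makes more than half of the literal occurrences true. In particular, the fair forecast is incoherent.
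\end{proposition}

\begin{proof}
Let $S(x)$ be the number of true occurrences minus the number of false ones. This is a linear function of $x$, which explains the last claim. Suppose that some solution has $S\le0$, and take a solution $x$ minimizing $S$. A variable with $c_i=0$ can be flipped without violating a clause. So every variable is \emph{blocked}, meaning that $c_i\ge1$ or $b_i\le b'_i$.

Fix $x$ and use $\one[S\le0]\le e^{-2^{-k}S}$. The probability that $x$ is a solution with $S\le0$ and all variables blocked is at most $O_k(1)Z_0^m\Pr^*[\text{all blocked}]$. Under $\Pr^*$ the patterns are independent, with law proportional to $\exp(-2^{-k}\sum_jt_j)$ on the satisfying patterns, and
\[Z_0=\cosh^k(2^{-k})-2^{-k}e^{k2^{-k}}=\exp\big(-\kappa+O(k^28^{-k})\big).\]
Under $\Pr^*$, the total $\sum_ic_i$ has mean $(k\ln2+O(k^22^{-k}))n$, and $S$ has mean $O(k^22^{-k})n$. By the Chernoff and Hoeffding bounds, except with probability $2e^{-N}$ we have $\sum_ic_i\le(k\ln2+1/k)n$ and $S\ge-k^2n$.

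Condition on patterns with these two properties. Then $\Pr[c_i=0]\ge(1-o_k(1))2^{-k}$. Independently of $c_i$, the variable $b_i-b_i'$ is a difference of independent binomials, with mean at least $-2k^2$ and variance at least $2^k$. By the Berry--Esseen theorem, $\Pr[b_i>b_i']\ge\frac12-o_k(1)$.

Multinomial vectors are negatively associated, and independent unions of such families are too \citep{JP}. Hence so is the family $(c_i,-b_i,b'_i)_i$. Being blocked is increasing in the $i$th triple, so the probability that all variables are blocked is at most the product of the individual probabilities. This is at most $\exp(-(\frac12-o_k(1))N)$. By \eqref{eq:budget}, the sum over all $x$ is at most $\exp(-(\eps-o_k(1))N)$.
\end{proof}

\subsection{A weight that discounts free variables}

Now let $m/n\to\alpha_k-2\eps$, with $0<\eps<1$. We take $\mu$ uniform and $\eps_0=1/100$.

A variable with $c_i=0$ can be flipped, so it roughly doubles the number of nearby solutions. To reach $\alpha_k$ we would like to halve the weight of a solution for each such variable. Doing only this would destroy the exact cancellation in (B2). We restore it by completing the discount to a second difference.

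Let $\psi$ vanish on the all-false pattern, and otherwise put
\[\psi(t)=\frac{2^k-k-\sum_jt_j}{2^k-k-1}.\]
For uniform $t$, direct summation gives $\E\psi=1$ and $\E[t_j\psi]=0$. Expanding the logarithm to second order gives $\E[\psi\ln\psi]=\kappa+O(k^38^{-k})$. Under the density $\psi$, a given entry is true with probability $1/2$. Given that it is true, it is red with probability
\[\rho=2^{1-k}\,\frac{2^k-2}{2^k-k-1}.\]
For $\tau\in\{0,\frac12,1\}$, let $f_\tau$ take the value $1$ on false occurrences, $\tau$ on red ones and $1-\tau\rho/(1-\rho)$ on blue ones. Let $F_i(\tau)$ be the product of $f_\tau$ over the occurrences of variable $i$, and set
\[\phi_i=1-\tfrac12F_i(0)+F_i(\tfrac12)-\tfrac12F_i(1),\qquad\Psi=\prod_a\psi(t_a),\qquad\Theta=\prod_i\phi_i,\qquad W^\circ=\Psi\Theta .\]
Here $t_a$ is the pattern of clause $a$. Note that $F_i(0)=\one[c_i=0]$, and that $F_i(\frac12)\ge F_i(1)$ when $c_i=0$. Hence $\frac12\le\phi_i\le2$.

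Define $W$ by making two changes to $W^\circ$. Occurrences in special clauses are omitted from the products $F_i$. For a special clause, $\psi$ is replaced by the uniform density $\psi'$ on the patterns with at least two true and two false entries outside the dropped position. Then $W$ is supported on solutions, and $W\le e^{O_k(\sqrt n)}W^\circ$.

\begin{lemma}\label{lem:fairbalanced}
The weight $W$ is balanced. For $b=\pm1$, and with $F_i,\phi_i$ as in $W$, the following are tests at $i$:
\[x_iW(x),\qquad\one[x_i=b]\,\frac{F_i(0)-F_i(1)}{\phi_i}\,W(x).\]
\end{lemma}

\begin{proof}
The mean of $W(x)$ given $\Gamma$ is independent of $x$ by symmetry. Conditioning on the signs of $j$ clauses multiplies it by at most $2^{kj}$.

Add a fourth \emph{type} $*$, with $f_*=1$. Give the types $*,0,\frac12,1$ the coefficients $w=1,-\frac12,1,-\frac12$, so that $\phi_i=\sum_\tau w(\tau)F_i(\tau)$. Expand $W(x)$ and $W(y)$ in types $\tau_i$ and $\tau_i'$. Put $\omega_i=(x_i,y_i,\tau_i,\tau_i')$ and $\sigma_i=x_iy_i$. By \eqref{eq:product}, a nonspecial clause contributes
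\[M_a=z\,\E[G_\tau(t)G_{\tau'}(\sigma t)]+(1-z)\,\E G_\tau\,\E G_{\tau'},\qquad G_\tau=\psi\prod_{j\in V_a}f_{\tau_j},\]
where $t$ is uniform and $f_{\tau_j}$ is evaluated at the occurrence of $j$.

Let $g_\tau(t_j)=\E[\psi f_\tau\mid t_j]$, with $f_\tau$ evaluated at that same entry. This equals $1-\rho$ if $\tau\ne*$ and $t_j$ is true, and equals $1$ otherwise. Define
\[\zeta(\omega_j)=z\,\E[g_{\tau_j}(t_j)g_{\tau_j'}(\sigma_jt_j)]+(1-z)\,\E g_{\tau_j}\E g_{\tau'_j}
=\E g_{\tau_j}\E g_{\tau'_j}+\frac{z\sigma_j\rho^2}{4}\one[\tau_j\ne*,\ \tau'_j\ne*].\]
Thus $\zeta=1$ if both types are $*$, and $|\zeta|\le1-\rho/2$ otherwise. Let $d_i$ be the number of nonspecial clauses containing $i$. Then \eqref{eq:rep} holds with
\[\nu_i(\omega_i)=\tfrac14w(\tau_i)w(\tau_i')\,\zeta(\omega_i)^{d_i},\qquad1+K_a=M_a\Big/\prod_{j\in V_a}\zeta(\omega_j),\]
and with $K_a=z\,\E[(\psi'(t)-1)(\psi'(\sigma t)-1)]$ for special clauses.

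On the three numerical types, $w$ annihilates affine functions. On those types $M_a$ is affine in each of $\tau_i$ and $\tau_i'$, and $\zeta$ is constant in each. Therefore:
\begin{quote}
$(\dagger)$ summing $K_a$ against $\nu_i$ amounts to setting $\tau_i=\tau_i'=*$ and averaging uniformly over $x_i,y_i$.
\end{quote}
The same cancellation gives $\sum\nu_i=1$ and $\sum\nu_ix_iy_i=0$. The latter identity handles the first test. The second test has $Q=\one[x_i=y_i=b]\,r(\tau_i)r(\tau_i')$, where $r(0)=-2$, $r(1)=2$ and $r=0$ otherwise. Here $\sum\nu_iQ=0$ because $w(0)r(0)+w(1)r(1)=0$.

For (B1) take $u_i=1+8(1-\rho/2)^{d_i}$. If the degrees also count special clauses, $\sum_i(1-\rho/2)^{d_i}$ has mean at most $ne^{-km\rho/(2n)}=O(N)$. It is $O(N)$ w.h.p.\ by the bounded differences inequality. Special clauses affect at most $k\sqrt n$ terms, so (B1) follows.

Let $a$ be nonspecial. We have $0\le1-f_\tau\le\one[\text{red}]+2\rho$, and a clause has at most one red occurrence. So Bonferroni's inequalities give
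\[\E G_\tau=1-\sum_j(1-\E g_{\tau_j})+O(k^24^{-k})=\prod_j\E g_{\tau_j}+O(k^24^{-k}).\]
Moreover $0\le G_\tau\le2$, and $G_\tau=1+O(k2^{-k})$ except on the $k+1$ patterns with at most one true entry. If $\sigma$ has at least three negative entries on $V_a$, then $t$ and $\sigma t$ are never both exceptional. In that case the covariance of $G_\tau(t)$ and $G_{\tau'}(\sigma t)$ is $O(k^24^{-k})$, and in every case it is $O(k2^{-k})$. Hence
\[|K_a|\le O(k^24^{-k})+O(k2^{-k})\,\one[\sigma\text{ has at most two negative entries on }V_a],\]
which is (B3). By $(\dagger)$, it follows that $|K_a^I|=O(k^34^{-k}2^{|I|})$. Now set all types outside one variable $j$ to $*$ and average over the signs $\sigma$ there. This turns $M_a$ into $\zeta(\omega_j)$, so $K_a^I=0$ for $|I|\le1$.

Finally let $a$ be special. Then $K_a$ is bounded and does not depend on the dropped variable. Since $\E|\psi'-1|=O(k2^{-k})$, we have $|K_a^I|=O(k^24^{-k}4^{|I|})$. Since $\psi'(-t)=\psi'(t)$, we have $K_a^I=0$ for $|I|\le1$.
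\end{proof}

\subsection{Discarding atypical solutions}

\begin{lemma}\label{lem:fairtrunc}
There is a set $\X$ for which $W$ satisfies \eqref{eq:trunc}.
\end{lemma}

\begin{proof}
It suffices to treat $W^\circ$, and by symmetry we may fix $x$. Let $\E_\psi$ and $\Pr_\psi$ refer to independent patterns with density $\psi$ and independently placed occurrences. This change of measure absorbs one factor $\Psi$.

Define $\xi_1,\xi_2$ by $\sum_ic_i=n\xi_1$ and $\sum_ib_i=n\xi_2(1-\rho)/\rho$. Both have $\Pr_\psi$-mean $\xi=km\rho/(2n)=k\ln2+O(k^22^{-k})$. Call the patterns \emph{typical} if $|\xi_1-\xi|$ and $|\xi_2-\xi|$ are at most $k^{-3}$. Let $\X$ consist of the $x$ such that:
\begin{enumerate}[(a)]
\item the patterns are typical;
\item $\ln\Psi\le m\kappa+\eps N$;
\item no solution has distance between $k^{-3}n$ and $n/100$ from $x$.
\end{enumerate}

\emph{Poisson estimates.} Given the patterns, $(c_i)$ and $(b_i)$ are independent Poisson variables conditioned on their two totals. Each total takes its mean value with probability $\Omega_k(n^{-1/2})$. So, for $G\ge0$,
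\begin{equation}\label{eq:poisson}
\E_\psi\Big[\prod_iG(c_i,b_i)\,\Big|\,\text{patterns}\Big]\le O_k(n)\,\big(\E G(c,b)\big)^n,
\end{equation}
where $c,b$ are independent Poisson variables with means $\xi_1$ and $\xi_2(1-\rho)/\rho$. For these variables,
\[\E F(\tau)=e^{-(1-\tau)\xi_1-\tau\xi_2},\qquad\E F(\tau)^2=e^{-(1-\tau^2)\xi_1-(2\tau-O(\rho))\xi_2}.\]
Write $\phi=\phi_0+\phi_1$, where $\phi_0=1-\frac12\one[c=0]$ and $\phi_1=F(\frac12)-\frac12F(1)$. For typical patterns,
\[\E F(\tau)=2^{-k}(1+O(k^{-3})),\qquad\E\phi_1^2=O(2^{-7k/4}),\qquad\E[k^{-2c};c\ge1]=O(2^{-k}/k).\]
Up to errors $O(2^{-k}/k)$, we thus have $\E[\phi_0^2(1+k^{-2c})]=1-2^{-k-1}$ and $2\E[\phi_0\phi_1(1+k^{-2c})]=2\E\phi_1=2^{-k}$. Therefore
\begin{equation}\label{eq:moments}
\E\phi=1+O(k^{-3}2^{-k}),\qquad\E[\phi^2(1+k^{-2c})]=1+\big(\tfrac12+o_k(1)\big)2^{-k}.
\end{equation}

\emph{The discarded mass.} We show that $\E_\psi[\Theta;x\notin\X]=e^{-\Omega(n)}$.

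Suppose that (a) fails. The event $\min(\xi_1,\xi_2)<\xi/2$ has probability at most $e^{-c'kn}$ for an absolute $c'>0$, while $\Theta\le2^n$. Off this event, $\E\phi\le1+e^{-\xi/2}$, whereas atypical patterns have probability $\exp(-\Omega(n/k^7))$. These probability bounds follow from Chernoff's inequality for $\xi_1$ and Hoeffding's for $\xi_2$. By \eqref{eq:poisson}, the contribution is exponentially small.

Suppose that (a) holds and (b) fails. Under $\Pr_\psi$, $\ln\Psi$ is a sum of $m$ independent terms of size $O(k2^{-k})$, with total mean $m\kappa+o_k(1)N$. So (b) fails with probability $\exp(-\Omega(\eps^2N/k^2))$. This event depends only on the patterns, and the conditional mean of $\Theta$ is at most $O_k(n)\exp(O(N/k^3))$ by \eqref{eq:poisson} and \eqref{eq:moments}.

Suppose that (a) holds and (c) fails. Flipping a fixed set of $un$ variables violates each clause independently with probability at least $2^{-k}(1-(1-u)^k)$ times the least positive value of $\psi$. The expected number of solutions at distance $un$ is therefore at most
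\[\exp\Big(n\big[H(u)-0.6\,(1-(1-u)^k)\big]\Big),\]
where $H$ is the binary entropy in nats. For $k^{-3}\le u\le1/k$, the bracket is at most $u(1+3\ln k)-0.3ku\le-0.2k^{-2}$. For $1/k\le u\le1/100$, it is at most $-0.3$. So (c) fails with probability $\exp(-\Omega(n/k^2))$. Since $\E_\psi[\Theta^2;\text{(a)}]\le O_k(n)e^N$, Cauchy--Schwarz bounds this contribution too.

\emph{Close pairs.} Let $Y(x)$ count the solutions within distance $k^{-3}n$ of $x$. Apply $2W^\circ(x)W^\circ(y)\le W^\circ(x)^2+W^\circ(y)^2$ to pairs of solutions. By (c) and (b), the second expectation in \eqref{eq:trunc} is at most
\begin{equation}\label{eq:close}
\E\sum_{x\in\X}4^{-n}W^\circ(x)^2Y(x)\le O_k(1)\,2^{-n}e^{m\kappa+\eps N}\,\E_\psi[\Theta^2Y;\text{(a)}].
\end{equation}
Condition on the patterns and on the placement of the true occurrences, which determine $\Theta$. Suppose that flipping a set $I$ of at most $k^{-3}n$ variables gives a solution. Then each clause whose red occurrence lies in $I$ has a false occurrence in $I$. These events are independent and each has probability at most $k^{-2}$. So the conditional mean of $Y$ is at most
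\[\sum_I\prod_{i\in I}k^{-2c_i}\le\prod_i(1+k^{-2c_i}).\]
By \eqref{eq:budget}, \eqref{eq:poisson} and \eqref{eq:moments}, the right side of \eqref{eq:close} is at most
\[O_k(n)\exp\Big(\big(-\tfrac12-2\eps+\eps+\tfrac12+o_k(1)\big)N\Big)=e^{-\Omega(n)}.\qedhere\]
\end{proof}

\subsection{The threshold}

\begin{theorem}[Fair threshold]\label{thm:fair}
For every $\eps>0$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$. W.h.p.\ the fair forecast is coherent with the random formula if $m/n\le\alpha_k-\eps$, and incoherent if $m/n\ge\alpha_k+\eps$.
\end{theorem}

\begin{proof}
Adding clauses cannot restore coherence. So the second claim follows from Proposition \ref{prop:upper}. For the first it suffices, after renaming $\eps$, to treat $m/n\to\alpha_k-2\eps$.

Let $\pi$ be the distribution proportional to $W$ on $\X$. By Lemmas \ref{lem:fairbalanced} and \ref{lem:fairtrunc} and Proposition \ref{prop:main}, there is $c>0$ such that w.h.p.\ $\pi$ is well defined and, for all $i$ and $b$,
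\[|\E_\pi x_i|\le n^{-c},\qquad\Big|\E_\pi\Big[\one[x_i=b]\,\frac{F_i(0)-F_i(1)}{\phi_i}\Big]\Big|\le n^{-c}.\]
W.h.p.\ the maximum degree $\Delta$ of a variable is $o(\ln n)$, and then $F_i(1)\ge2^{-\Delta}=n^{-o(1)}$.

Call $i$ \emph{free} in $x$ if it has no red occurrence. On the support of $\pi$ special clauses have two true literals, so $F_i(0)$ is the indicator that $i$ is free. Since $\frac12\le\phi_i\le2$, we obtain
\[\pi[x_i=b\text{ and $i$ is free}]\ge n^{-o(1)}\qquad\text{for all }i,b.\]

Suppose that the origin is not in the convex hull of the solutions. Then some $w\ne0$ satisfies $\langle w,x\rangle<0$ for every solution $x$. Color the variables with $k\Delta$ colors so that variables sharing a clause receive different colors. Some color class $I$ has $\sum_{i\in I}|w_i|\ge\|w\|_1/(k\Delta)$.

Sample $x$ from $\pi$ and flip every free $i\in I$ with $w_ix_i<0$. Each clause contains at most one flipped variable, so the result $x'$ is a solution. But
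\[\E\langle w,x'\rangle\ge-n^{-c}\|w\|_1+2n^{-o(1)}\sum_{i\in I}|w_i|>0,\]
a contradiction.
\end{proof}

\citet{CP16} proved that the random formula is satisfiable w.h.p.\ when $m/n\le2^k\ln2-\frac{1+\ln2}2-o_k(1)$, and unsatisfiable w.h.p.\ when $m/n\ge2^k\ln2-\frac{1+\ln2}2+o_k(1)$. Comparing with $\alpha_k$ gives the following.

\begin{corollary}
For large fixed $k$ there is an interval of densities, of length $\frac k2\ln2-o_k(1)$, on which w.h.p.\ the random formula is satisfiable and the fair forecast is incoherent.
\end{corollary}

\section{Related work}\label{sec:related}

The linear algebraic formulation of PSAT used in this area is that of \citet{Nilsson}. Its empirical phase transition was reported by \citet{FDB}, and its use for equilibria is due to \citet{PFF}. We know of no earlier theorem locating the transition.

The closest work is that of \citet{AP}, who introduced clause weights under which every literal is unbiased. Their truncated second moment argument for balanced assignments reaches density $\alpha_k-\frac12-o_k(1)$. They also observed that such assignments disappear above $\alpha_k+\frac12+o_k(1)$. Thus Proposition \ref{prop:upper} is implicit in their work up to an additive constant, which we remove by the local optimality idea of \citet{KKKS}. Their lower bound produces a solution that is balanced in one direction. Theorem \ref{thm:fair} controls all directions at once and closes the gap between their two bounds. Their weighted model is studied further by \citet{CKM}. \citet{CP13} count assignments with prescribed averages over classes of literals, rather than distributions with a prescribed marginal at every variable.

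The principle that one should count clusters, and so discount free variables, comes from the cavity method. It underlies the results of \citet{CP16} and \citet{DSS} on the satisfiability threshold. Our implementation by a second difference needs no conditioning on degrees. The value $\alpha_k+o_k(1)$ also appears as the threshold of random \emph{regular} $k$-SAT; see \citet[eq.~(1.2)]{CW}. In that model every assignment is balanced. The expansion in Lemma \ref{lem:loops} is a loop series in the sense of \citet{CC}, applied to pairs of assignments. Our proofs use neither a general sharp threshold theorem nor small subgraph conditioning.

On the side of games, \citet{DDM} study the existence of pure equilibria in random graphical games. \citet{ACSZ} show that ties produce exponentially many pure equilibria when all players interact. For \emph{independent} random vertices of the cube, an entropy criterion for the convex hull goes back to \citet{DFM}. Theorem \ref{thm:entropy} shows that equilibria obey such a criterion even when each player sees only $O(\ln\ln n)$ others.

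\section{Conclusions and future work}

We have located the transition between coherence and incoherence for interior constraints, in random games and in random formulas with long clauses. Away from the transition, computing one entropy gives the correct answer w.h.p., without finding any equilibrium. For the fair forecast we have determined the threshold up to an additive $o_k(1)$ and separated it from the satisfiability threshold.

Our results have three limitations. They require large $k$, so they do not cover $3$-CNF formulas; and for fixed $k$ they confine the transition to a small window without showing that it is a single point. They concern constraints chosen independently of the instance. Finally, they show that a witnessing distribution exists but give no efficient way to find it, so they do not explain the running times observed in experiments. Natural next questions are whether all interior forecasts of high entropy are coherent simultaneously, and up to which density a witness can be built in polynomial time.

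\end{document}
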